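# What Extremal Dependence-Based Specification Tests Can and Cannot Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoga (2021) tests volatility models through the pre-asymptotic tail copula of the $k$ largest of $n$ absolute residuals. We determine what this quantity measures when the model is wrong. The data follow an APARCH model with heavy-tailed innovations and an exogenous covariate. They are filtered by an APARCH model with the same power and no covariate. The orders are arbitrary, and the first ARCH and GARCH coefficients are positive. At each lag, the pre-asymptotic tail copula is asymptotically its value under independence times an explicit factor, which compares the true and the fitted response to a large shock. In general, this factor does not tend to one as the lag grows. For models without leverage, the portmanteau test with an explicit number of lags is consistent for every estimator in a compact parameter set, unless that set contains one exceptional filter, unique up to scale. That filter hides an omitted covariate at all lags. For a fixed filter whose limiting factor differs from one, the dates of the extremes can be told from random dates with vanishing error probabilities if and only if $k/\sqrt{n/\log n}\to\infty$. If the limiting factor is positive, we also obtain the exact power envelope at this boundary.

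## 1 Motivation

A fitted volatility model is often checked by asking whether its extreme residuals cluster. Davis et al. (2012) do so graphically with the extremogram of Davis and Mikosch (2009). Hoga (2021) turns this practice into a formal test based on the pre-asymptotic (PA) tail copula. He derives the null distribution and studies power by simulation. This leaves open what the PA-tail copula of the residuals measures when the model is wrong, and hence what one learns when a model passes.

The work on residual extremes under misspecification that we know of is empirical or numerical (Drees, 2008; Jalal and Rockinger, 2008; Laurini and Tawn, 2009). The closest theory concerns stochastic volatility models $\sigma_t\varepsilon_t$ whose noise has tail index $\nu$ and is independent of a lighter-tailed volatility (Kulik and Soulier, 2015; Janssen and Drees, 2016). There, Breiman's (1965) argument shows that joint exceedances at lag $d$ are more frequent than under independence by the factor $E[\sigma_0^\nu\sigma_d^\nu]/(E\sigma_0^\nu)^2$. A misspecified residual is also an innovation times a random scale. One might therefore expect the test to measure the autocorrelation of the volatility error.

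It does not, because an extreme residual feeds back into both the true and the fitted volatility. For a logarithmic number of periods, this feedback swamps the intercept, the covariates and all earlier returns. We make this precise for APARCH models with heavy-tailed innovations, under Assumptions 1–3 below, and draw three conclusions.

First, the test compares two impulse responses, and this comparison is triangular in the lag. This gives global identification. For models without leverage, it also gives consistency with finitely many lags, whichever estimator is used.

Second, an omitted covariate enters the limit through a single number, which the fitted intercept can offset. The residuals are then dependent at every lag, yet their PA-tail copula is asymptotically that of an i.i.d. sequence.

Third, the signal generally does not decay until a lag of order $\log(n/k)$. A test with a fixed number of lags has no power when $k=o(\sqrt n)$. Pooling the lags lowers the required number of extremes to order $\sqrt{n/\log n}$. For a fixed filter, no test based on the dates of the extremes improves on this order.

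Section 2 states the results, Section 3 specializes them to first-order models, and Section 4 concludes. The Appendix contains all proofs.

## 2 Main Results

### 2.1 The True Model and the Filter

Fix $\delta>0$. For a pair of coefficients $\alpha_j^\pm\ge0$, write $\alpha_j(y)=\alpha_j^+y_+^\delta+\alpha_j^-y_-^\delta$, and likewise for other letters. The data follow the APARCH–X model (Francq and Thieu, 2019)

$$
Y_t=h_t^{1/\delta}\varepsilon_t,\qquad h_t=\omega_t+\sum_{j=1}^p\alpha_j(Y_{t-j})+\sum_{j=1}^q\beta_jh_{t-j}, \tag{1}
$$

where $\omega_t$ collects the intercept and the covariates.

**Assumption 1.** The $\varepsilon_t$ are i.i.d. The variable $|\varepsilon_0|$ has survivor function $\overline F$ and a bounded density $f$, and $x\mapsto xf(x)$ has bounded variation. As $x\to\infty$, we have $xf(x)/\overline F(x)\to\nu\in(0,\infty)$ and $P\{\pm\varepsilon_0>x\}/\overline F(x)\to\kappa_\pm$.

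**Assumption 2.** We have $\omega_t=\omega(\zeta_{t-1},\zeta_{t-2},\ldots)\ge\underline\omega>0$ for an i.i.d. sequence $\{\zeta_t\}$ independent of $\{\varepsilon_t\}$. All moments of $\omega_0$ are finite, and $E|\omega_0-E[\omega_0\mid\zeta_{-1},\ldots,\zeta_{-\ell}]|$ decays geometrically in $\ell$.

Put $r=\max\{p,q\}$ and $A_{j,t}=\alpha_j(\varepsilon_t)+\beta_j$, with missing coefficients set to zero. Define $\Gamma(s,s)=1$, $\Gamma(s,t)=0$ for $t<s$, and

$$
\Gamma(s,t)=\sum_{j=1}^rA_{j,t-j}\Gamma(s,t-j),\qquad t>s.
$$

Thus $\Gamma(s,t)$ depends only on $\varepsilon_s,\ldots,\varepsilon_{t-1}$. By Kingman's subadditive ergodic theorem, $d^{-1}\log\Gamma(0,d)$ and $d^{-1}\log\Gamma(-d,0)$ converge almost surely to a constant $\gamma$, the top Lyapunov exponent. If $\gamma<0$, the stationary solution of (1) is $h_t=\sum_{s\le t}\omega_s\Gamma(s,t)$.

The practitioner uses the filter

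$$
g_t=\tilde\omega+\sum_{j=1}^{\tilde p}\tilde\alpha_j(Y_{t-j})+\sum_{j=1}^{\tilde q}\tilde\beta_jg_{t-j}, \tag{2}
$$

whose coefficients form the vector $\theta\in\Theta$.

**Assumption 3.** All coefficients are non-negative. In (1), $\alpha_1^\pm>0$, $\beta_1>0$, $\sum_j\beta_j<1$ and $\gamma<0$. The set $\Theta$ is compact, and each of its elements satisfies $\tilde\omega>0$, $\tilde\alpha_1^\pm>0$, $\tilde\beta_1>0$ and $\sum_j\tilde\beta_j<1$.

Assumptions 1–3 hold throughout. The stationary solutions have the ARCH($\infty$) forms

$$
h_t=w_t+\sum_{j\ge1}a_j(Y_{t-j}),\qquad g_t=v+\sum_{j\ge1}b_j(Y_{t-j}).
$$

Here $w_t=\omega_t+\sum_j\beta_jw_{t-j}$ and $\sum_ja_j^\pm z^j=\alpha^\pm(z)/(1-\beta(z))$, where $\alpha^\pm(z)=\sum_j\alpha_j^\pm z^j$ and $\beta(z)=\sum_j\beta_jz^j$. The numbers $v$ and $b_j^\pm$ arise from (2) in the same way.

The stationary residuals are

$$
e_t=Y_t/g_t^{1/\delta}=R_t\varepsilon_t,\qquad R_t=(h_t/g_t)^{1/\delta}.
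$$

All sample statistics use the feasible residuals $\hat e_t$, for which (2) is started from zero initial values. We let $k=k(n)$ satisfy $k\to\infty$ and $k/n\to0$. With $|\hat e|_{(k+1)}$ the $(k+1)$-th largest absolute residual, the dates of the extremes are

$$
S_n=S_n(\theta)=\{1\le t\le n:\ |\hat e_t|>|\hat e|_{(k+1)}\}.
$$

### 2.2 The Pre-Asymptotic Tail Copula of the Residuals

Let $\pi_u=P\{|e_0|>u\}$. The PA-tail copula is

$$
\Lambda_n^{(d)}(x,y)=\frac nk P\{|e_d|>u_x,\ |e_0|>u_y\},\qquad\text{where }\pi_{u_x}=kx/n.
$$

It equals $(k/n)xy$ under independence. The responses of the true and the fitted volatility to a return of $\pm1$ at date $0$ are

$$
H_d^\pm=a_d^\pm+\sum_{j=1}^{d-1}a_j(\varepsilon_{d-j})H_{d-j}^\pm,\qquad
G_d^\pm=b_d^\pm+\sum_{j=1}^{d-1}b_j(\varepsilon_{d-j})H_{d-j}^\pm. \tag{3}
$$

The first is essentially the forward tail process of the volatility (Basrak and Segers, 2009; Ehlert et al., 2015). The second is what the filter makes of it. Define

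$$
m=ER_0^\nu,\qquad c_d^\pm=\frac1mE\big[(H_d^\pm/G_d^\pm)^{\nu/\delta}\big],\qquad c_d=\kappa_+c_d^++\kappa_-c_d^-.
$$

To treat all lags at once, put

$$
K_u(d)=\frac{P\{|e_0|>u,\,|e_d|>u\}}{\pi_u^2},\qquad \Psi_u(d)=P\{\Gamma(1,d)>u^{-\delta}\},\qquad L(u)=\frac{\delta\log u}{|\gamma|}.
$$

Let $\eta\in(0,1)$. By the definition of $\gamma$, as $u\to\infty$, $\Psi_u(d)$ tends to one uniformly in $d\le(1-\eta)L(u)$ and to zero uniformly in $d\ge(1+\eta)L(u)$.

**Theorem 1.** *Fix $\theta\in\Theta$.*

*(i) For fixed $d\ge1$ and $x,y>0$, we have $c_d\in(0,\infty)$ and $\Lambda_n^{(d)}(x,y)\sim c_d\,(k/n)xy$.*

*(ii) As $d\to\infty$, $c_d^+$ and $c_d^-$ converge to a common limit $c_\infty\in[0,\infty)$. It is positive if $\limsup_j j^{-1}\log b_j^\pm<\gamma$.*

*(iii) As $u\to\infty$, $\sup_{1\le d\le(1-\eta)L(u)}|K_u(d)-c_d|\to0$ for every $\eta\in(0,1)$. If $c_\infty>0$, then*

$$
\sup_{d\ge1}\big|K_u(d)-1-(c_d-1)\Psi_u(d)\big|\longrightarrow0 .
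$$

By (i), the limiting extremogram of the residuals is zero for every filter in $\Theta$, however poor. The covariate affects the factors $c_d$ only through $m$.

The product $mc_\infty$ does not depend on $\tilde\omega$, whereas $m$ is strictly decreasing in it. Given the other coefficients, therefore, $c_\infty=1$ for at most one intercept. For all others, $K_u$ has a long plateau at a height different from one.

### 2.3 Consistency and Blind Spots of the Portmanteau Test

For $x=y=1$, Hoga's statistic is

$$
\mathcal P_n^{(D)}(\theta)=\frac n{k^2}\sum_{d=1}^D\Big(\#\{t:\ t\in S_n,\ t-d\in S_n\}-\frac{k^2}n\Big)^2,
$$

and it is compared with a $\chi^2_D$-quantile.

The function $v\mapsto E[\{h_0/(h_0-w_0+v)\}^{\nu/\delta}]$ is finite, continuous and strictly decreasing. It is at least one at $v=\underline\omega$ and vanishes at infinity. Hence it equals one at a unique point $v^*$. We call a filter *invisible* if, for some $\tau>0$,

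$$
v=\tau v^*\quad\text{and}\quad b_j^\pm=\tau a_j^\pm\ \text{ for all }j\ge1.
$$

Up to scale, such a filter has the true feedback from past returns and replaces $w_t$ by the constant $v^*$. If $\omega_t$ is constant, then $v^*=w_t$, and invisibility means $g_t=\tau h_t$.

**Theorem 2.** *Let $D\ge\max\{p+\tilde q,\ \tilde p+q\}$.*

*(i) We have $c_d^+=c_d^-=1$ for $d=1,\ldots,D$ if and only if the filter is invisible.*

*(ii) If $k/\sqrt n\to\infty$, then*

$$
\sup_{\theta\in\Theta}\Big|\frac n{k^2}\mathcal P_n^{(D)}(\theta)-\sum_{d=1}^D\{c_d(\theta)-1\}^2\Big|\overset{P}{\longrightarrow}0 .
$$

*(iii) Suppose that $k/\sqrt n\to\infty$ and that there is no leverage, that is, $\alpha_j^+=\alpha_j^-$ and, throughout $\Theta$, $\tilde\alpha_j^+=\tilde\alpha_j^-$. If $\Theta$ contains no invisible filter, then $\mathcal P_n^{(D)}(\hat\theta)\to\infty$ in probability for every $\Theta$-valued estimator $\hat\theta$.*

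The estimator need not converge. For example, take a GARCH(1,1) fit and the value $D=5$ that Hoga recommends. The test is then consistent against every GARCH($p,q$) model with $p,q\le4$ that meets our assumptions and does not reduce to a GARCH(1,1). With leverage, the statistic sees only a weighted average of $c_d^+$ and $c_d^-$, and we do not claim (iii).

The next result shows that the exception in (iii) is real.

**Theorem 3.** *Let $\omega_t$ be non-constant, and let $\theta$ be a fixed invisible filter.*

*(i) The variables $|e_0|$ and $|e_d|$ are dependent for every $d\ge1$. Nevertheless, $\sup_{d\ge1}|K_u(d)-1|\to0$ as $u\to\infty$.*

*(ii) Suppose also that $\overline F(x)=A_0x^{-\nu}\{1+O(x^{-\delta})\}$ for some $A_0>0$, that $k/\sqrt n\to\infty$, and that $k=o(n^{(\nu+2\delta)/(2\nu+2\delta)})$. Then $\mathcal P_n^{(D)}(\theta)\overset d\to\chi^2_D$ for every fixed $D$.*

### 2.4 The Number of Extremes Needed for Detection

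For i.i.d. residuals, $S_n$ has the uniform law $\mathbb U_n$ on the $k$-subsets of $\{1,\ldots,n\}$. We now ask when any test based on $S_n$ can detect a departure from $\mathbb U_n$. Put

$$
N_n(\ell)=\#\{(s,t)\in S_n^2:\ 0<t-s\le\ell\},\qquad L_n=\Big\lfloor\frac{\delta\log(n/k)}{\nu|\gamma|}\Big\rfloor,\qquad\lambda_n=\frac{k^2L_n}n .
$$

**Theorem 4.** *Fix $\theta\in\Theta$.*

*(i) If $\lambda_n=O(1)$, the law of $S_n$ is contiguous to $\mathbb U_n$. If $\lambda_n\to0$, their total variation distance tends to zero.*

*(ii) If $\lambda_n\to\lambda\in(0,\infty)$ and $c_\infty>0$, the likelihood ratio of the law of $S_n$ with respect to $\mathbb U_n$ equals*

$$
c_\infty^{N_n(L_n)}\,e^{-\lambda(c_\infty-1)}+o_P(1)\qquad\text{under }\mathbb U_n .
$$

*The count $N_n(L_n)$ is asymptotically Poisson, with mean $\lambda$ under $\mathbb U_n$ and mean $c_\infty\lambda$ under (1). The one-sided randomized Poisson test based on it is asymptotically most powerful among all tests based on $S_n$.*

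*(iii) If $\ell\to\infty$, $\ell\le L_n$ and $k^2\ell/n\to\infty$, then $nN_n(\ell)/(k^2\ell)$ converges in probability to $c_\infty$ under (1), and to one under $\mathbb U_n$.*

So if $c_\infty\ne1$, both error probabilities can be made to vanish exactly when $k^2\log n/n\to\infty$. The window $L_n$ involves unknown parameters, so (ii) is a power envelope. The rate, however, is attained without knowing them: in (iii), take any $\ell\to\infty$ with $\ell=o(\log(n/k))$ and $k^2\ell/n\to\infty$.

In contrast, $K_u(d)$ is bounded. So for $k=o(\sqrt n)$ and fixed $D$, all the counts in $\mathcal P_n^{(D)}$ are zero with probability approaching one (w.p.a. 1).

## 3 First-Order Models

Let all orders equal one. Then $\log\Gamma(1,d)$ is a random walk with steps $\log\{\alpha_1(\varepsilon_t)+\beta_1\}$, which have mean $\gamma$ and some variance $s^2>0$. By the central limit theorem,

$$
\Psi_u\big(\lfloor L(u)+zs\sqrt{L(u)}/|\gamma|\rfloor\big)\longrightarrow1-\Phi(z).
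$$

If $\tilde\beta_1<e^\gamma$, the plateau thus ends in a Gaussian cutoff. Without leverage, (3) gives

$$
c_1=\frac1m\Big(\frac{\alpha_1}{\tilde\alpha_1}\Big)^{\nu/\delta},\qquad
\frac{c_2}{c_1}=E\bigg[\Big(\frac{\alpha_1|\varepsilon_0|^\delta+\beta_1}{\alpha_1|\varepsilon_0|^\delta+\tilde\beta_1}\Big)^{\nu/\delta}\bigg].
$$

Hence $c_2-c_1$ has the sign of $\beta_1-\tilde\beta_1$, whichever covariate has been omitted.

Hoga (2021, Section 3.1) simulates (1) with $\delta=1$, Student innovations with $\nu=4.1$, and a covariate that is the exponential of a Gaussian AR(1) process. This design satisfies our assumptions. Its APARCH(1,1) filters include an invisible one, at which power equals size asymptotically for $\sqrt n\ll k\le n^{0.59}$. This does not conflict with the power that he reports. His quasi-maximum likelihood estimates need not approach the invisible filter, and his choice $k=\lfloor0.11n^{0.99}\rfloor$ lies outside this range.

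## 4 Conclusion

In the heavy-tailed APARCH models considered here, an extremal dependence-based test checks how the fitted volatility responds to a large shock. To first order, an omitted covariate affects it only through one common factor. A model that passes may therefore still omit a covariate, while evidence against a wrong response is spread over a logarithmic number of lags.

Our results are asymptotic, and we have not assessed their accuracy at sample fractions such as $k/n=0.1$. They do not cover light-tailed innovations, pure ARCH filters or a misspecified mean. Theorems 3 and 4 concern a fixed filter.

## Appendix A: Proof of Theorem 1

The non-random constants $C<\infty$ and $\rho\in(0,1)$ may change between occurrences, and $x\asymp y$ means $1/C\le x/y\le C$. We call $(\varepsilon_t,\zeta_t)$ the noise at date $t$, and let $\mathcal F_t$ be generated by the noise up to that date. The following lemmas are proved in Appendix A.2.

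**Lemma 1.**

*(a) For $s\le t\le t'$, we have $\Gamma(s,t)\Gamma(t,t')\le\Gamma(s,t')\le C\,\Gamma(s,t)\Gamma(t,t')$. Also, $\Gamma(t,t+1)\asymp1+|\varepsilon_t|^\delta$ and $H_d^\pm\asymp\Gamma(1,d)$.*

*(b) For every $M>0$, $\sup_yP\{|\log\Gamma(0,d)-y|\le M\}\to0$ as $d\to\infty$.*

*(c) Let $R_t'$ be the value of $R_t$ when the noise up to date $0$ is replaced by an independent copy. Then $E\min\{1,|\log(R_t/R_t')|\}\le C\rho^t$.*

**Lemma 2.** *For every $s>0$ there are variables $\overline R_d$, $d\ge0$, that do not involve $\varepsilon_0$, satisfy $\sup_dE\overline R_d^{\,s}<\infty$, and bound $\sup_{\theta\in\Theta}R_d$ for every value of $\varepsilon_0$.*

**Lemma 3.** *There is a stationary sequence $U_d=U(\varepsilon_{d-1},\varepsilon_{d-2},\ldots)\in[0,\infty)$ such that $H_d^\pm/G_d^\pm-U_d\to0$ in probability. Either $U_0=0$ a.s. or $U_0>0$ a.s. The latter holds if $\limsup_jj^{-1}\log b_j^\pm<\gamma$.*

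By Assumption 1, $f$ is regularly varying with index $-\nu-1$. For a large $x_0$, all $x\ge x_0$ and all $y>0$,

$$
\frac{f(x/y)}{yf(x)}\le C(y^{\nu/2}+y^{\nu+1}).
$$

This is Potter's bound if $x/y\ge x_0$. Otherwise it follows from the boundedness of $f$ and from $1/f(x)\le Cx^{\nu+2}\le Cy^{\nu+2}$. As $x\to\infty$, the left-hand side tends to $y^\nu$ locally uniformly. Its distance from $y^\nu$ is therefore $o(1)(1+y^{\nu+2})$, uniformly in $y>0$.

By Lemma 2, the density $f_e$ of $|e_0|$ thus satisfies $f_e\sim mf$, and $\pi_u\sim m\overline F(u)$. Define

$$
Z_t(x)=\frac{f(x/R_t)}{R_tf_e(x)},\qquad \overline Z_t(x)=\frac{P\{|e_t|>x\mid\mathcal F_{t-1}\}}{\pi_x}.
$$

The second quantity is an average of values of the first. Hence, with a non-random $o(1)$ as $u\to\infty$,

$$
\sup_{x\ge u}\big(|Z_t(x)-R_t^\nu/m|+|\overline Z_t(x)-R_t^\nu/m|\big)\le o(1)\,(1+R_t^{\nu+2}). \tag{A.1}
$$

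Let $P_u$ and $E_u$ denote probability and expectation given $|e_0|>u$. If $W$ does not involve $\varepsilon_0$, then for large $u$,

$$
E_u|W|=E[\overline Z_0(u)|W|]\le C(EW^2)^{1/2}. \tag{A.2}
$$

Together with Lemma 2, this yields a fact that we use repeatedly.

**(M)** *Every positive moment of $R_d$, $Z_d(x)$ and $\overline Z_d(x)$ is bounded, under both $P$ and $P_u$, uniformly in $d\ge0$ and in large $u$ and $x$.*

Write $\varsigma$ for the sign of $\varepsilon_0$. Theorem 1 follows from a conditional version of itself.

**Proposition 1.** *As $u\to\infty$,*

$$
E_u\Big[\big(E[R_d^\nu\mid\mathcal F_0]/m-1-(c_d^{\varsigma}-1)\Psi_u(d)\big)^2\Big]\to0
$$

*uniformly in $1\le d\le(1-\eta)L(u)$. If $c_\infty>0$, the convergence is uniform in all $d\ge1$.*

**Proof of Theorem 1.** Let $h_d^0$ and $g_d^0$ be the values of $h_d$ and $g_d$ when $\varepsilon_0$ is set to zero. Given the later innovations, the ARCH($\infty$) recursions are linear. Thus

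$$
R_d^\delta=\frac{h_d^0+|Y_0|^\delta H_d^\varsigma}{g_d^0+|Y_0|^\delta G_d^\varsigma}. \tag{A.3}
$$

Letting $\varepsilon_0\to0$ and $\varepsilon_0\to\pm\infty$ shows that $h_d^0/g_d^0$ and $H_d^\pm/G_d^\pm$ are at most $\overline R_d^{\,\delta}$. So the $c_d^\pm$ are positive and bounded. Lemma 3 then gives (ii), with $c_\infty=EU_0^{\nu/\delta}/m$.

Next,

$$
P\{|e_0|>u,\,|e_d|>u'\}=\pi_u\pi_{u'}E_u\overline Z_d(u').
$$

By (A.1) and (M), the last factor is $E_uR_d^\nu/m+o(1)$ as $u,u'\to\infty$, uniformly in $d$. Dominated convergence gives $P_u\{\varsigma=\pm\}\to\kappa_\pm$. Parts (i) and (iii) now follow from Proposition 1. ∎

### A.1 Proof of Proposition 1

It suffices to argue along sequences $u\to\infty$ and $d=d(u)$. The variables $h_d^0\le h_d$ and $g_d^0\le g_d$ are bounded away from zero and are tight under $P$. By (A.2), they are tight under $P_u$, and so are $H_d^\pm/G_d^\pm$ and $\log g_0$. Since $\pi_u$ is regularly varying,

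$$
\log(|Y_0|/u)=\delta^{-1}\log g_0+\log(|e_0|/u)
$$

is also tight under $P_u$.

First let $d\le(1-\eta)L(u)$. Then $u^\delta\Gamma(1,d)\to\infty$ in probability. By Lemma 1(a) and the tightness just noted, both $|Y_0|^\delta H_d^\varsigma$ and $|Y_0|^\delta G_d^\varsigma$ diverge under $P_u$. By (A.3) and the moment bounds,

$$
R_d^\nu-(H_d^\varsigma/G_d^\varsigma)^{\nu/\delta}\to0\qquad\text{in }L^2(P_u).
$$

The claim follows, because $H_d^\pm/G_d^\pm$ is independent of $\mathcal F_0$ and $\Psi_u(d)\to1$.

Now let $c_\infty>0$ and $d\to\infty$. Then $\log(H_d^\pm/G_d^\pm)$ is tight by Lemma 3. By Lemma 1(b), $|\log\{u^\delta\Gamma(1,d)\}|\to\infty$ in probability. So the two shock terms in (A.3) either both dominate or both vanish. With $B=\{\Gamma(1,d)>u^{-\delta}\}$, we obtain

$$
R_d^\nu-I_B(H_d^\varsigma/G_d^\varsigma)^{\nu/\delta}-I_{B^c}(h_d^0/g_d^0)^{\nu/\delta}\to0\qquad\text{in }L^2(P_u).
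$$

Under $P$, both $H_d^\pm$ and $G_d^\pm$ tend to zero in probability. Hence $(h_d^0/g_d^0)^{\nu/\delta}-R_d^\nu\to0$ in $L^4(P)$. By Lemma 3, $(H_d^\pm/G_d^\pm)^{\nu/\delta}-U_d^{\nu/\delta}\to0$ in $L^4(P)$.

Fix $\ell$. Let $V_1$ and $V_2$ be the conditional expectations of $U_d^{\nu/\delta}$ and $R_d^\nu$ given the noise at dates $d-\ell,\ldots,d-1$. Their $L^4(P)$-errors do not depend on $d$ and vanish as $\ell\to\infty$. Put $B'=\{\Gamma(1,d-\ell)>u^{-\delta}\}$. Then $P(B\triangle B')\to0$ by Lemma 1(a) and (b). Using (A.2), we conclude that

$$
\lim_{\ell\to\infty}\limsup_{u\to\infty}E_u\big[(R_d^\nu-I_{B'}V_1-(1-I_{B'})V_2)^2\big]=0 .
$$

Finally, $\mathcal F_0$, $B'$ and $(V_1,V_2)$ are independent, with $EV_1=mc_\infty$ and $EV_2=m$. Conditioning on $\mathcal F_0$ completes the proof. ∎

### A.2 Proofs of Lemmas 1–3

**Proof of Lemma 1.** (a) The variable $\Gamma(s,t')$ is the total weight of all increasing paths from $s$ to $t'$, where a step $i\to i+j$ has weight $A_{j,i}$. The paths through $t$ contribute $\Gamma(s,t)\Gamma(t,t')$.

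Every other path has one step that jumps over $t$. Replace that step by unit steps. Since $A_{j,i}\le CA_{1,i}$ and $A_{1,i}\ge\beta_1$, this reduces the weight by at most a constant factor. The replacement is at most $r^2$-to-one, which proves the upper bound.

The remaining claims follow from $\Gamma(t,t+1)=A_{1,t}$, from $H_d^\pm=\sum_{j\le r}\alpha_j^\pm\Gamma(j,d)$, and from $\Gamma(j,d)\le\beta_1^{-r}\Gamma(1,d)$ for $1\le j\le r$.

(b) We use the antichain argument of Erdős (1945). Write the law of $\varepsilon_t$ as $\epsilon F_0+\epsilon F_1+(1-2\epsilon)F_2$ with $\epsilon>0$, where $F_0$ is supported on a fixed bounded set and $F_1$ on $\{|x|>K\}$. At each date, draw independently from all three laws. With probability $2\epsilon$, let a fair coin choose between the first two draws, and otherwise use the third. Condition on everything but these coins.

By (a),

$$
\Gamma(0,d)\asymp\Gamma(0,t)(1+|\varepsilon_t|^\delta)\Gamma(t+1,d),
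$$

and the outer factors do not involve $\varepsilon_t$. For large $K$, switching any coin from $F_0$ to $F_1$ therefore raises $\log\Gamma(0,d)$ by more than $2M$. So the outcomes with $|\log\Gamma(0,d)-y|\le M$ form an antichain. By Sperner's theorem, they have conditional probability at most $(1+J)^{-1/2}$, where $J\sim\mathrm{Bin}(d,2\epsilon)$ is the number of coins. The expectation of this bound tends to zero.

(c) Since $\gamma<0$, there is $d_0$ with $E\log\{C\Gamma(0,d_0)\}<0$, where $C$ is the constant in (a). Then $E[\{C\Gamma(0,d_0)\}^s]<1$ for a small $s\in(0,1)$. By (a) and independence, $E\Gamma(0,d)^s\le C\rho^d$. Hence $Eh_0^s<\infty$ and, by Assumption 2,

$$
E|h_t-h_t'|^s\le\sum_{i=1}^tE|\omega_i-\omega_i'|^s\,E\Gamma(i,t)^s+2\sum_{i\le0}E\omega_i^s\,E\Gamma(i,t)^s\le C\rho^t .
$$

The $b_j^\pm$ decay geometrically, so also $E|g_t-g_t'|^s\le C\rho^t$. The claim follows because $h_t$ and $g_t$ are bounded away from zero. ∎

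**Proof of Lemma 2.** The argument is related to the volatility-ratio bound of Berkes et al. (2003). Lemma 1(a) gives

$$
h_t\le\omega_t+CA_{1,t-1}h_{t-1}\le\omega_t+C(|Y_{t-1}|^\delta+h_{t-1}).
$$

Iterate this $j\le J$ times and substitute $h_{t-j}=|Y_{t-j}|^\delta|\varepsilon_{t-j}|^{-\delta}$. On the other hand, $g_t\ge C_J^{-1}(1+\sum_{i=1}^J|Y_{t-i}|^\delta)$ uniformly on $\Theta$. Therefore

$$
R_d^\delta\le C_J\Big(1+\sum_{i=0}^{J-1}\omega_{d-i}+\min_{1\le j\le J,\ j\ne d}|\varepsilon_{d-j}|^{-\delta}\Big)=:\overline R_d^{\,\delta}.
$$

Since $f$ is bounded, the minimum exceeds $x$ with probability at most $(Cx^{-1/\delta})^{J-1}$. It suffices to take $J>s+1$. ∎

**Proof of Lemma 3.** We begin with a contraction argument in the style of Furstenberg and Kesten (1960). Let $x_t$ and $y_t$ be non-zero finite combinations, with non-negative coefficients, of the sequences $\Gamma(s,t)$ with $s\le s_0$. By Lemma 1(a), $x_t/y_t\asymp x_{s_0}/y_{s_0}$ for $t\ge s_0$.

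For $t\ge s_0+r$, the ratio $x_t/y_t$ is a convex combination of its $r$ predecessors. The weight on the most recent one is $A_{1,t-1}y_{t-1}/y_t\ge1/C$. So the oscillation of the ratio over $r$ consecutive dates shrinks by the factor $1-C^{-r}$ every $r$ steps. This gives

$$
x_t/x_d=(y_t/y_d)\{1+O(\rho^{t-s_0})\},\qquad s_0\le t\le d,
$$

with a non-random error bound. Consequently,

$$
\varphi_{j,d}=\lim_{s\to-\infty}\Gamma(s,d-j)/\Gamma(s,d)
$$

exists, and $\varphi_{j,d}\asymp1/\Gamma(d-j,d)$. Moreover, $H_{d-j}^\pm/(H_d^\pm\varphi_{j,d})$ is bounded for $j<d$, and it tends to one as $d\to\infty$ for fixed $j$.

Define $1/U_d=\sum_{j\ge1}b_j(\varepsilon_{d-j})\varphi_{j,d}\in(0,\infty]$. By Lemma 1(a), convergence of this series is a tail event, so it has probability zero or one. Under the stated condition, the series converges by the root test. Now compare it with

$$
\frac{G_d^\pm}{H_d^\pm}=\frac{b_d^\pm}{H_d^\pm}+\sum_{j=1}^{d-1}b_j(\varepsilon_{d-j})\frac{H_{d-j}^\pm}{H_d^\pm}.
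$$

Split the sum at a fixed large $j$, and note that the joint law of the terms of the series does not depend on $d$. If the series diverges, the sum tends to infinity in probability. If it converges, the sum equals $1/U_d+o_P(1)$.

In the latter case, the $d$-th term of the series also tends to zero in probability. Since $b_d^+\asymp b_d^-$, that term is of the order

$$
\frac{b_d^\pm}{H_d^\pm}\cdot\frac{|\varepsilon_0|^\delta}{1+|\varepsilon_0|^\delta}.
$$

Hence $b_d^\pm/H_d^\pm=o_P(1)$. ∎

## Appendix B: Proofs of Theorems 2 and 3

For fixed $\theta$ and non-random $u=u_n\to\infty$, write $\pi=\pi_u$, $\overline Z_t=\overline Z_t(u)$ and $X_t=I_{\{|e_t|>u\}}$. Then $E[X_t\mid\mathcal F_{t-1}]=\pi\overline Z_t$. For $s<s'<t$, (M) and Hölder's inequality give

$$
E[X_s\overline Z_t]\le C\pi,\qquad E[X_sX_{s'}]\le C\pi^2,\qquad E[X_sX_{s'}\overline Z_t]\le C\pi^{3/2}. \tag{B.1}
$$

The initial values are harmless. The truncation error in (2) decays geometrically, so

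$$
|e_t|\le|\hat e_t|\le(1+V\rho^t)|e_t| \tag{B.2}
$$

for a finite random variable $V$. For every $K$,

$$
\sum_{t\ge1}P\{u/(1+K\rho^t)<|e_t|\le u\}\le C_K\pi\to0.
$$

Thus, w.p.a. 1, $|\hat e_t|$ and $|e_t|$ exceed $u$ at the same dates.

**Proposition 2.**

*(a) If $n\pi\to\infty$, then $(n\pi)^{-1}\sum_{t=1}^nX_t\to1$ in probability.*

*(b) Let either $\mathcal D=\{d\}$ and $c=c_d$ for a fixed $d$, or $\mathcal D=\{1,\ldots,\ell\}$ and $c=c_\infty$, where $\ell\to\infty$ and $\limsup\ell/L(u)\le1$. If $n\pi^2|\mathcal D|\to\infty$, then*

$$
\frac1{n\pi^2|\mathcal D|}\sum_{s=1}^n\sum_{d\in\mathcal D}X_sX_{s+d}\overset P\longrightarrow c .
$$

By (B.1), the terms with $s+d>n$ all vanish w.p.a. 1.

**Proof of Theorem 2.** (i) For an invisible filter, $G_d^\pm=\tau H_d^\pm$ and $m=\tau^{-\nu/\delta}$. Hence $c_d^\pm=1$ for all $d$.

Conversely, define $\tau$ by $m=\tau^{-\nu/\delta}$. If $b_j^\pm=\tau a_j^\pm$ for all $j<d$, then (3) gives

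$$
G_d^\pm=\tau H_d^\pm+(b_d^\pm-\tau a_d^\pm).
$$

So $c_d^\pm-1$ has the sign of $\tau a_d^\pm-b_d^\pm$. By induction, the hypothesis implies $b_d^\pm=\tau a_d^\pm$ for all $d\le D$. The polynomials

$$
\tilde\alpha^\pm(z)\{1-\beta(z)\}-\tau\alpha^\pm(z)\{1-\tilde\beta(z)\}
$$

are then $O(z^{D+1})$ at the origin. Having degree at most $D$, they vanish. Thus $b_j^\pm=\tau a_j^\pm$ for all $j$, and $g_t=\tau(h_t-w_t+v/\tau)$. The identity $m=\tau^{-\nu/\delta}$ now says that $v/\tau=v^*$.

(ii) By Lemma 2 and dominated convergence, $m$ and $c_d$ are continuous in $\theta$. Cover $\Theta$ by finitely many boxes $[\underline\theta,\overline\theta]$ that satisfy the restrictions of Assumption 3 and on which these functions vary by a factor of at most $1+\epsilon$. For one such box, define $u_1$ and $u_2$ by

$$
nm(\overline\theta)\overline F(u_1)=(1+\epsilon)k,\qquad nm(\underline\theta)\overline F(u_2)=(1-\epsilon)k .
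$$

Each $|\hat e_t(\theta)|$ is non-increasing in every coordinate of $\theta$. By Proposition 2(a), w.p.a. 1 we have $u_1<|\hat e(\theta)|_{(k+1)}\le u_2$ throughout the box. On this event,

$$
\{t\le n:|\hat e_t(\overline\theta)|>u_2\}\subset S_n(\theta)\subset\{t\le n:|\hat e_t(\underline\theta)|>u_1\}.
$$

By Proposition 2(b), each outer set contains $\{c_d(\theta)+O(\epsilon)+o_P(1)\}k^2/n$ pairs at distance $d$. Let $\epsilon\downarrow0$.

(iii) Without leverage, $c_d=c_d^+=c_d^-$. By (i), the continuous limit in (ii) is positive on the compact set $\Theta$. The claim follows from $k^2/n\to\infty$. ∎

**Proof of Theorem 3.** By scale invariance we may take $\tau=1$. Then $m=1$ and $R_t^\delta=1+(w_t-v^*)/g_t$, which is not a.s. equal to one.

(i) Since $c_d=c_\infty=1$, the uniform convergence follows from Theorem 1(iii). By (A.3), $R_d\to1$ under $P_u$, so the conditional law of $|e_d|$ tends to that of $|\varepsilon_0|$. If $|e_0|$ and $|e_d|$ were independent, $R_d|\varepsilon_d|$ would have the law of $|\varepsilon_0|$. The characteristic function of $\log R_d$ would then equal one near the origin. This forces $R_d=1$ a.s., a contradiction.

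(ii) Take any $u$ with $\pi\sim k/n$, and put $\epsilon_n=k^{-1/2}+(k/n)^{\delta/\nu}$. The conditions on $k$ give $\epsilon_n=o(\sqrt n/k)$. The bound $|\overline F(x)-A_0x^{-\nu}|\le Cx^{-\nu-\delta}$ holds for all $x>0$. Hence

$$
|\overline Z_t-R_t^\nu|\le Cu^{-\delta}(1+R_t^{\nu+\delta}).
$$

By Lemmas 1(c) and 2, the autocovariances of $R_t^\nu$ are summable. The martingale $\sum_t(X_t-\pi\overline Z_t)$ has variance at most $n\pi$. Therefore

$$
\sum_{t=1}^nX_t=n\pi\{1+O_P(\epsilon_n)\}. \tag{B.3}
$$

Let $d\le D$. If $X_{t-d}=1$, then $g_t\ge u^\delta/C$, and so $|R_t^\nu-1|\le Cu^{-\delta}(1+w_t)(1+R_t^\nu)$. With (A.2) and (M), this yields

$$
E[X_{t-d}|\overline Z_t-1|]\le C\pi\epsilon_n. \tag{B.4}
$$

By (B.3) and (B.4), the count $T_d=\sum_{t=d+1}^nX_{t-d}X_t$ satisfies

$$
T_d-n\pi^2=\sum_{t=d+1}^nX_{t-d}(X_t-\pi\overline Z_t)+o_P(k/\sqrt n).
$$

The sums on the right are martingales with increments bounded by one. Their predictable variances are $n\pi^2\{1+o_P(1)\}$, and $n\pi^2\to\infty$. Their predictable covariations are $O_P(n\pi^{5/2})$ by (B.1). The martingale central limit theorem shows that the variables $(T_d-n\pi^2)\sqrt n/k$, $d\le D$, are asymptotically independent and standard normal.

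Finally, choose $\epsilon_n\ll\epsilon_n'\ll\sqrt n/k$ and two levels with $n\pi=k(1\pm\epsilon_n')$. By (B.3), $S_n$ lies between the two exceedance sets w.p.a. 1. By (B.4), the non-negative difference of their counts $T_d$ has mean $O(\epsilon_n'k^2/n)=o(k/\sqrt n)$. Both centerings $n\pi^2$ equal $k^2/n+o(k/\sqrt n)$. The claim follows. ∎

### B.1 Proof of Proposition 2

(a) The martingale $\sum_t(X_t-\pi\overline Z_t)$ has variance at most $n\pi$. By (A.1) and the ergodic theorem, $n^{-1}\sum_{t\le n}\overline Z_t\to1$ in probability.

(b) Note that $\max\mathcal D=O(\log(1/\pi))$. Write the double sum as $\sum_tX_tW_t$, where $W_t$ is the sum of $X_{t-d}$ over $d\in\mathcal D$ with $1\le t-d\le n$. By (B.1), the martingale $\sum_t(X_t-\pi\overline Z_t)W_t$ has variance at most

$$
Cn\pi\big(|\mathcal D|\pi+|\mathcal D|^2\pi^{3/2}\big)\le Cn\pi^2|\mathcal D|,
$$

so it is negligible.

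It remains to treat $(n\pi)^{-1}\sum_sX_sM_s$, where $M_s=|\mathcal D|^{-1}\sum_{d\in\mathcal D}\overline Z_{s+d}$. The variables $X_sM_s-E[X_sM_s\mid\mathcal F_{s-1}]$ have variance $O(\pi)$ by (M). They are uncorrelated at distances beyond $\max\mathcal D$. Since $\max\mathcal D=o(n\pi)$, their sum is $o_P(n\pi)$.

Apply (A.1) and Proposition 1 to the lags $d\le(1-\eta)L(u)$, and (M) to the remaining fraction $O(\eta)$ of the lags. Letting $\eta\downarrow0$ gives

$$
E_u\Big|E[M_0\mid\mathcal F_0]-|\mathcal D|^{-1}\sum_{d\in\mathcal D}c_d^\varsigma\Big|\to0 .
$$

Averaging over the sign by Assumption 1, and using Theorem 1(ii) in the second case, we obtain

$$
E\big|E[X_sM_s\mid\mathcal F_{s-1}]-c\pi\overline Z_s\big|=o(\pi).
$$

The claim now follows as in (a). ∎

## Appendix C: Proof of Theorem 4

If $n\pi_u\asymp k$, regular variation gives $L(u)\sim L_n$. For (iii), enclose $S_n$ between the exceedance sets at the levels with $n\pi=(1\pm\epsilon)k$, apply Proposition 2, and let $\epsilon\downarrow0$. The statement under $\mathbb U_n$ is the special case of a correct filter.

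From now on, let $\lambda_n=O(1)$. Then $k=o(\sqrt n)$ and $L_n\asymp\log n$. Choose $u$ with $n\pi=k+k^{2/3}$, put $\xi_t=|e_t|X_t$, and let $P_n$ be the law of $(\xi_1,\ldots,\xi_n)$.

For $c>0$, we define a comparison law $Q_n^c$. Given the past, $\xi_t$ has density $\mu_tf_e$ on $(u,\infty)$ and is zero otherwise. Here $\mu_t=c$ if there is an exceedance among the preceding $L_n$ dates of the sample, and $\mu_t=1$ if not. In particular, the $\xi_t$ are i.i.d. under $Q_n^1$.

**Proposition 3.** *The Kullback–Leibler divergence satisfies $\mathrm{KL}(P_n\|Q_n^1)\le C\lambda_n+o(1)$. If $c_\infty>0$, then $\mathrm{KL}(P_n\|Q_n^{c_\infty})\to0$.*

**Proof of Theorem 4(i) and (ii).** Let $M=\sum_{t=1}^nX_t$. Under $Q_n^1$, we have $k\le M\le k+2k^{2/3}$ w.p.a. 1. On this event, the dates of the $k$ largest $\xi_t$ have law $\mathbb U_n$. A bounded divergence implies contiguity, so the event also holds w.p.a. 1 under $P_n$.

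Under (1), these dates coincide with $S_n$ w.p.a. 1. Indeed, w.p.a. 1 there is no exceedance before date $\log^2n$, and afterwards the relative error in (B.2) is below $n^{-4}$. Also, w.p.a. 1 no two of the $\log|e_t|$ lie within $n^{-3}$ of each other, because their conditional densities are bounded. Part (i) now follows from Proposition 3 and Pinsker's inequality.

For (ii), let $M'$ be the number of dates up to $n$ that follow an exceedance within $L_n$ steps. Let $N'$ be the number of exceedances among those dates. Then

$$
\frac{dQ_n^c}{dQ_n^1}=c^{N'}\Big(\frac{1-c\pi}{1-\pi}\Big)^{M'-N'}.
$$

Work under $Q_n^1$, and call two exceedances close if they are at most $L_n$ apart. The expected number of close pairs is at most $nL_n\pi^2=O(1)$. Hence $M'=L_n\{M-O_P(1)\}$ and $\pi M'\to\lambda$ in probability.

The probability that two close pairs share a point is $O(nL_n^2\pi^3)=o(1)$. The sizes of the exceedances are i.i.d., so w.p.a. 1 no member of a close pair is among the $M-k=o_P(k)$ smallest. Thus $N'=N_n(L_n)$ w.p.a. 1, and

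$$
\frac{dQ_n^c}{dQ_n^1}=c^{N_n(L_n)}e^{-\lambda(c-1)}+o_P(1). \tag{C.1}
$$

For $c<1$, the left-hand side has mean one and is at most $\exp(2\pi L_nM)$, which is bounded in $L^2$. So $Ec^{N_n(L_n)}\to e^{\lambda(c-1)}$ for all $c\in(0,1)$. This is the Poisson($\lambda$) limit.

For any $c>0$, the limit in law of (C.1) therefore has mean one. The likelihood ratios are thus uniformly integrable, and (C.1) holds in $L^1$ on each event $\{N_n(L_n)\le J\}$. Take $c=c_\infty$ and condition on the dates of the $k$ largest $\xi_t$. By Proposition 3 and Pinsker's inequality, $P_n$ and $Q_n^{c_\infty}$ merge in total variation, so we obtain the stated expansion.

Its leading term is the likelihood ratio of Poisson($c_\infty\lambda$) to Poisson($\lambda$). The remaining claims follow from Le Cam's third lemma and the Neyman–Pearson lemma. ∎

### C.1 Proof of Proposition 3

Relative entropy is used for Poisson approximation by Kontoyiannis et al. (2005). Here we need a dependent comparison law. By the chain rule, and because the Kullback–Leibler divergence is at most the $\chi^2$-divergence,

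$$
\mathrm{KL}(P_n\|Q_n^c)\le C\sum_{t=1}^n\int_u^\infty E\Big[\big(E[Z_t(x)\mid\xi_1,\ldots,\xi_{t-1}]-\mu_t\big)^2\Big]f_e(x)\,dx. \tag{C.2}
$$

The contribution of the atom at zero has been absorbed by the Cauchy–Schwarz inequality.

Let $\ell=\lceil K\log n\rceil\ge L_n$ for a large constant $K$. The terms with $t\le\ell$ contribute $O(\ell\pi)=o(1)$. For $t>\ell$, we split the expectation according to the most recent exceedance. Each piece is an event $A\cap B$, where $B=\{\xi_{s+1}=\cdots=\xi_{t-1}=0\}$ and one of the following holds:

- $s=t-d$ for some $1\le d\le\ell$, and $A=\{X_s=1\}$. On this piece $\mu_t=\mu(d)$, which equals $c$ for $d\le L_n$ and one otherwise.
- $s=t-\ell-1$, and $A$ is the whole space. On this piece $\mu_t=1$.

Fix a piece, and let $Z$ be $Z_t(x)$ minus the corresponding constant. On $B$, the history up to $t-1$ is determined by the history up to $s$. Since $(y,z)\mapsto y^2/z$ is convex, the piece contributes at most

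$$
E\bigg[I_A\frac{(E[ZI_B\mid\mathcal F_s])^2}{P(B\mid\mathcal F_s)}\bigg].
$$

Put $\Pi=P(B^c\mid\mathcal F_s)$, so that $\Pi\le\pi\sum_{s<i<t}E[\overline Z_i\mid\mathcal F_s]$. The fraction is at most

$$
4(E[Z\mid\mathcal F_s])^2+4(E[Z^4\mid\mathcal F_s])^{1/2}\,\Pi^{3/2}.
$$

For $\Pi\le1/2$, this follows from $I_B=1-I_{B^c}$ and Hölder's inequality. For $\Pi>1/2$, it holds because the fraction never exceeds $E[Z^2\mid\mathcal F_s]$. By (M), the second term has conditional expectation $O((\ell\pi)^{3/2})$ given $A$.

Summing over the pieces and over $t$, we bound (C.2) by a constant times

$$
\begin{aligned}
o(1)&+n\pi(\ell\pi)^{3/2}+n\int_u^\infty E\big[(E[Z_{\ell+1}(x)\mid\mathcal F_0]-1)^2\big]f_e(x)\,dx\\
&+n\pi^2\sum_{d=1}^\ell\sup_{x>u}E_u\big[(E[Z_d(x)\mid\mathcal F_0]-\mu(d))^2\big].
\end{aligned} \tag{C.3}
$$

Since $n\ell\pi^2=O(\lambda_n)$ and $\ell\pi\to0$, the second term vanishes.

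For the third term, let $Z'(x)$ be $Z_{\ell+1}(x)$ with $R_{\ell+1}$ replaced by $R'_{\ell+1}$ from Lemma 1(c). Then $E[Z'(x)\mid\mathcal F_0]=1$. The density of $\log|\varepsilon_0|$ has bounded variation, so

$$
\int_u^\infty E|Z_{\ell+1}(x)-Z'(x)|\,f_e(x)\,dx\le CE\min\{1,|\log(R_{\ell+1}/R'_{\ell+1})|\}\le C\rho^\ell .
$$

By the Cauchy–Schwarz inequality and the third-moment bound in (M), the third term is $O(n\rho^{\ell/2})$. It vanishes for large $K$.

The summands in the last term of (C.3) are bounded by (M), so that term is $O(\lambda_n)$. With $c=1$, this proves the first claim.

Now let $c=c_\infty>0$. By (A.1), Proposition 1 and Theorem 1(ii), the summands tend to zero uniformly over all $d$ outside

$$
[1,\eta L_n]\cup[(1-\eta)L_n,(1+\eta)L_n].
$$

The last term is therefore at most $C\eta+o(1)$. Since $\eta>0$ is arbitrary, the second claim follows. ∎
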